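# Split equality problems in Banach spaces: the optimal convergence rate and the UMD property

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the consistent split equality problem $x\in C$, $y\in Q$, $Ax=By$, where $C,Q$ are weakly compact convex sets and the equation is posed in a real Banach space $E$. We count the number $N$ of messages exchanged by the two sides, and we do not charge for work done on one side. Let $1<p<\infty$. If $E$ is a UMD space with constant $\beta_p(E)$, we construct a reflection algorithm with residual at most $\beta_p(E)\|Ax^*\|/N$ for any solution $(x^*,y^*)$. In $L_p$, each step is an explicit convex minimization. If the variables lie in uniformly convex spaces, a regularized version converges strongly to the minimum-norm solution.

Conversely, let $E=L_p([0,1];X)$ with $X$ separable. We determine, within a factor of three, the best worst-case residual of all deterministic methods that exchange $N$ finite strings. For $\|Ax^*\|\le1$, the product of this residual with $N$ tends to $\beta_p(X)$. Thus the rate $O(1/N)$ is attainable in $L_p([0,1];X)$ if and only if $X$ is UMD.

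**Keywords:** Split equality problem; Multiple-sets split feasibility problem; UMD spaces; Optimal convergence rate; Minimum-norm solution

## 1 Introduction and preliminaries

Throughout, $X_1,X_2,E$ are nonzero real Banach spaces and $1<p<\infty$. We write $p'=p/(p-1)$ and $p^*=\max\{p,p'\}$.

The split feasibility problem goes back to Censor and Elfving [7], and its standard solver is the CQ algorithm of Byrne [6]. Moudafi [15] considered the more symmetric split equality problem (SEP):

$$\text{find } x\in C,\ y\in Q \quad\text{such that}\quad Ax=By. \tag{1.1}$$

Here $A:X_1\to E$ and $B:X_2\to E$ are bounded linear operators. We assume that $C$ and $Q$ are convex and weakly compact, and that the solution set $\Gamma$ is nonempty. Closed convex sets in reflexive spaces are covered once a bound on a solution is known, since we can intersect them with balls.

Xu and Shi [22] combined (1.1) with multiple-sets and fixed point constraints in Hilbert spaces. They proved strong convergence to the minimum-norm solution for the scheme

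$$v_{n+1}=P_{\operatorname{Fix}(T_1)\times\operatorname{Fix}(T_2)}\big[(1-\tau_n)\mathcal Sv_n\big], \tag{1.2}$$

where $\mathcal S$ is a gradient step for a proximity function. No rate was given. Each step of (1.2) projects onto entire fixed point sets, so a convex problem involving only one side is treated as solvable. It is then natural to ask how often the two sides must consult each other.

For two sets in a Hilbert space, one can use the Peaceman–Rachford iteration [14]

$$w_j=2P_{C_j}w_{j-1}-w_{j-1}, \tag{1.3}$$

where $C_j$ alternates between the sets. Averages of the projections have residual $O(1/N)$; see Davis and Yin [8]. Han et al. [12] found the exact value $1/N$ for $N$ projections onto two affine subspaces. Arjevani and Shamir [2] proved related Euclidean lower bounds on rounds of communication, under a structural assumption on the method.

In Banach spaces, reflections need not be nonexpansive. The usual substitute, following Schöpfer, Schuster and Louis [20], is the Bregman projection in a uniformly convex and uniformly smooth space. For two general convex sets in $L_p$, the best dimension-free rate known to us is

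$$O\big(N^{-1/2-1/p^*}\big). \tag{1.4}$$

It comes from applying accelerated gradient methods [16] to a power of the distance function. Those methods are essentially optimal for smooth minimization with a gradient oracle [11].

This leads to the following questions.

**Question 1.1** *In which Banach spaces can the SEP be solved at the rate $O(1/N)$, and what is the best rate in the others?*

**Question 1.2** *Is the rate $O(1/N)$ compatible with strong convergence to the minimum-norm solution?*

We attain the rate $O(1/N)$ in every UMD space, and we answer Question 1.1 completely for the Bochner spaces $L_p([0,1];X)$ with $X$ separable. In particular, (1.4) improves to $(p^*-1)/N$, and this constant is asymptotically exact.

Section 2 constructs a substitute for the projection in (1.3). Section 3 gives the algorithm, the answer to Question 1.2 (Theorem 3.2), and the optimal rate (Theorem 3.4). Section 4 makes the algorithm explicit in $L_p$.

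The following observation explains why martingales appear. If the solution is random, the conditional expectation of $Ax^*$ given one side's knowledge lies in that side's set $A(C)$ or $B(Q)$. Announced in turn, these expectations form a martingale, as in agreement protocols [1]. The difference between the two sides' averages is essentially an alternating transform of this martingale, divided by $N$.

Our kernels come from Burkholder's method [4, 5], which Foster, Rakhlin and Sridharan [10] used to design online learning algorithms. Sherman's area convexity [21] is an earlier way around the lack of strong convexity, for bilinear problems in $\ell_\infty$ geometry. Our lower bounds use pointer chasing [17] and the diagonal argument of König's theorem.

Only the sets $K_1=A(C)$ and $K_2=B(Q)$ affect the residual, so we define the optimal rate in terms of them.

**Definition 1.3** Agent $i\in\{1,2\}$ knows a weakly compact convex set $K_i\subset E$. In an *$N$-step method*, the agents send $N$ messages in alternation, with agent 1 first. Then agent $i$ outputs $z_i\in K_i$. Each message and output is an arbitrary function of the agent's set and the preceding messages. Messages belong to a fixed set whose cardinality is the least cardinality of a dense subset of $E$. We put

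$$e_N(E)=\inf_{\text{methods}}\ \sup\big\{\|z_1-z_2\| : K_1\cap K_2\text{ meets the closed unit ball}\big\}.$$

For separable $E$, a message is a finite string of bits of any length. Some restriction is necessary, because one real number can encode a closed subset of $E$. If the density of $E$ is the continuum, a message can carry any sequence of exact vectors.

All martingales below are taken with respect to finite filtrations.

**Definition 1.4** Let $\beta_{p,n}(X)$ be the least $\beta$ such that

$$\Big\|\sum_{j=1}^n\varepsilon_j(f_j-f_{j-1})\Big\|_{L_p(X)}\le\beta\|f_n\|_{L_p(X)}$$

for all $X$-valued martingales $f_0,\dots,f_n$ and all signs $\varepsilon_j=\pm1$. The space $X$ is *UMD* if $\beta_p(X):=\sup_n\beta_{p,n}(X)$ is finite.

The numbers $\beta_{p,n}(X)\le2n$ are nondecreasing in $n$, and $\beta_p(X)$ is the usual real UMD constant. Its finiteness does not depend on $p$. By Fubini's theorem, $\beta_{p,n}(L_p(\mu;X))\le\beta_{p,n}(X)$. Reflexive Lebesgue, Sobolev and Schatten spaces are UMD; see [13].

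We use two known results.

**Lemma 1.5** ([9]) *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $F:K\times K\to\mathbb R$ be upper semicontinuous in its first variable and convex in its second, with $F(x,x)\ge0$. Then some $u\in K$ satisfies $F(u,x)\ge0$ for all $x\in K$.*

**Lemma 1.6** ([4, 5]) *We have $\beta_p(\mathbb R)=p^*-1$. Put $\beta=p^*-1$, $\alpha=p(1-1/p^*)^{p-1}$, and*

$$\Phi(s,r)=\alpha(|r|-\beta|s|)(|s|+|r|)^{p-1},\qquad \Psi(s,r)=|r|^p-\beta^p|s|^p.$$

*Then $\Phi\ge\Psi$, and $\Phi$ is concave on every line of slope $\pm1$ in $\mathbb R^2$.*

## 2 Reflection kernels and Tychonov regularization

For $v=(x,y)$, put $\|v\|^2=\|x\|^2+\|y\|^2$. If $X_1$ and $X_2$ are uniformly convex, so is this norm. In that case $\Gamma$ has a unique element $\bar v=(\bar x,\bar y)$ of least norm, the *minimum-norm solution*. For $\tau\ge0$, we use the Tychonov functional

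$$h_{N,\tau}(x,y)=N^p\|Ax-By\|^p+\tau N\big(\|x\|^2+\|y\|^2\big). \tag{2.1}$$

In a Hilbert space, the function $\|z\|^2-\|z-w\|^2$ is affine in $z$, concave in $w$, and unchanged when $w$ is reflected in $z$. The next definition keeps what we need of these properties.

**Definition 2.1** A finite or infinite sequence of functions $G_j:E\times E\to\mathbb R$, each bounded on bounded sets, is a sequence of *reflection kernels with constant $\beta$* if:

- (K1) $G_j(z,w)$ is convex in $z$ and concave in $w$;
- (K2) $G_1(z,z)\ge0$, and $G_j(z,2z-w)\ge G_{j-1}(z,w)$ for $j\ge2$;
- (K3) $G_j(z,w)\le\beta^p\|z\|^p-\|z-w\|^p$.

By (K1) and boundedness, each $G_j$ is Lipschitz on bounded sets.

**Proposition 2.2** *Every Banach space $E$ has reflection kernels $G_1,\dots,G_N$ with constant $\beta_{p,N}(E)$. If $E$ is UMD, it has an infinite sequence of identical kernels with constant $\beta_p(E)$.*

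*Proof* Let $\beta\ge\beta_{p,N}(E)$ and $1\le k\le N$. For a martingale $f=(f_1,\dots,f_k)$, put

$$\sigma(f)=f_1+\sum_{i=2}^k(-1)^{i-1}(f_i-f_{i-1}),$$

and define

$$H_k(z,w)=\inf\big\{\mathbb E\big[\beta^p\|f_k\|^p-\|\sigma(f)-w\|^p\big] : \mathbb Ef_1=z\big\}.$$

The constant martingale shows that $H_k$ satisfies (K3). Definition 1.4, with $f_0=z$, gives $H_k(z,z)\ge0$.

Two martingales can be mixed by tossing a coin whose outcome is revealed at time 1. Hence $H_k$ is convex in $z$. In particular,

$$0\le 2H_k(w,w)\le H_k(z,w)+H_k(2w-z,w).$$

Thus $H_k(z,w)\ge-\beta^p\|2w-z\|^p$, so $H_k$ is finite and bounded on bounded sets. It is concave in $w$, being an infimum of concave functions.

If $\mathbb Ef_1=z$, then $f'=(z,f_1,\dots,f_k)$ is a martingale with $\sigma(f')=2z-\sigma(f)$. Therefore

$$H_{k+1}(z,w)\le H_k(z,2z-w),\qquad k<N.$$

The functions $G_j=H_{N+1-j}$ now satisfy (K1)–(K3).

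If $E$ is UMD, take $\beta=\beta_p(E)$ and allow every $k$. Repeating the last term of a martingale shows that $H_{k+1}\le H_k$. All the inequalities above pass to the limit $G=\lim_kH_k$, so we may take $G_j=G$. □

Write $(C_j,A_j)=(C,A)$ for odd $j$ and $(C_j,A_j)=(Q,B)$ for even $j$. Put $\lambda_1=1$, $\lambda_j=2$ for $j\ge2$, $w_0=0$ and $\ell_0=0$.

**Lemma 2.3** *Let $\tau\ge0$ and $j\ge1$. If $j\ge2$, let $w_{j-1}\in E$ and let $\ell_{j-1}$ be a continuous affine minorant of $G_{j-1}(\cdot,w_{j-1})$. Then there are $u_j\in C_j$ and a continuous affine function $\ell_j$ on $E$ such that, with $w_j=\lambda_jA_ju_j-w_{j-1}$,*

$$\ell_j(z)\le G_j(z,w_j),\qquad z\in E, \tag{2.2}$$

$$\ell_j(A_jx)-\ell_{j-1}(A_jx)\ge\lambda_j\tau\big(\|u_j\|^2-\|x\|^2\big),\qquad x\in C_j. \tag{2.3}$$

*Proof* For $u,x\in C_j$, set

$$F(u,x)=G_j(A_jx,\lambda_jA_ju-w_{j-1})-\ell_{j-1}(A_jx)+\lambda_j\tau\big(\|x\|^2-\|u\|^2\big).$$

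This function is convex in $x$. It is concave and continuous in $u$, hence weakly upper semicontinuous in $u$. By (K2), $F(x,x)\ge0$. Lemma 1.5 gives $u_j$ with $F(u_j,\cdot)\ge0$.

It follows that the open convex set $\{(z,t):t>G_j(z,w_j)\}$ is disjoint from the convex set

$$\big\{(A_jx,t): x\in C_j,\ t\le\ell_{j-1}(A_jx)+\lambda_j\tau(\|u_j\|^2-\|x\|^2)\big\}.$$

A closed hyperplane separates them. It is not vertical, since the first set projects onto $E$. It is therefore the graph of the required function $\ell_j$. □

## 3 Main results

We first state the algorithm, and then show that its rate cannot be improved.

**Algorithm 3.1** *Fix reflection kernels and $\tau\ge0$. For $j=1,\dots,N$, the agent holding $C_j$ chooses $u_j,\ell_j$ as in Lemma 2.3 and sends $\ell_j$ together with*

$$w_j=\lambda_jA_ju_j-w_{j-1}. \tag{3.1}$$

*The last sender outputs*

$$\hat u=\frac1N\sum_{j\le N,\ j\equiv N\ (\mathrm{mod}\ 2)}\lambda_ju_j.$$

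*The other agent outputs a minimizer of $h_{N,\tau}$ over its own set, with the sender's variable fixed at $\hat u$. Denote the resulting pair by $v_N=(x_N,y_N)$.*

The weights $\lambda_j$ in this sum add up to $N$, so $v_N\in C\times Q$. The receiver can compute $A_N\hat u$ from (3.1).

**Theorem 3.2** *Let the kernels have constant $\beta$. For every $v^*=(x^*,y^*)\in\Gamma$,*

$$h_{N,\tau}(v_N)\le\beta^p\|Ax^*\|^p+\tau N\|v^*\|^2. \tag{3.2}$$

*In particular, for $\tau=0$,*

$$\|Ax_N-By_N\|\le\frac{\beta\|Ax^*\|}{N}. \tag{3.3}$$

*Suppose further that $E$ is UMD, $\beta=\beta_p(E)$, and $X_1,X_2$ are uniformly convex. Then:*

1. *For every fixed $\tau>0$, the sequence $v_N$ converges strongly to $\bar v$.*
2. *Fix $\gamma>\beta\|A\bar x\|$ and positive integers $m_N\to\infty$. Run the algorithm in parallel for $\tau=k/N$, $0\le k\le m_N$. In one further message, select the largest $k$ whose residual is at most $\gamma/N$. Such a $k$ exists for every $N$, and the selected pairs converge strongly to $\bar v$.*

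*Proof* Let $N$ be odd; the even case is symmetric. Put $z=Ax^*=By^*$ and

$$y'=\frac1N\Big(y^*+\sum_{j<N,\ j\text{ even}}\lambda_ju_j\Big).$$

The receiver's weights $\lambda_j$ add up to $N-1$, so $y'\in Q$. Unrolling (3.1) gives

$$w_N-z=N(Ax_N-By').$$

Apply (2.3) at $x^*$ for odd $j$ and at $y^*$ for even $j$, and add. By convexity of the squared norm,

$$\ell_N(z)\ge\tau N\big(\|x_N\|^2+\|y'\|^2-\|v^*\|^2\big).$$

On the other hand, (2.2) and (K3) give

$$\ell_N(z)\le\beta^p\|z\|^p-N^p\|Ax_N-By'\|^p.$$

Since $h_{N,\tau}(v_N)\le h_{N,\tau}(x_N,y')$, we obtain (3.2).

(1) Take $v^*=\bar v$. As $p>1$, (3.2) shows that $Ax_N-By_N\to0$ and $\limsup\|v_N\|\le\|\bar v\|$. Every weak cluster point therefore lies in $\Gamma$ and has least norm. Thus $v_N\rightharpoonup\bar v$ and $\|v_N\|\to\|\bar v\|$. Uniform convexity gives strong convergence.

(2) Let $v_{N,k}$ be the output for $\tau=k/N$, and let $r_{N,k}$ be its residual. Then

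$$(Nr_{N,k})^p+k\|v_{N,k}\|^2\le\beta^p\|A\bar x\|^p+k\|\bar v\|^2. \tag{3.4}$$

So $k=0$ always qualifies. For fixed $k$ we have $r_{N,k}\to0$, and weak compactness gives $\liminf_N\|v_{N,k}\|\ge\|\bar v\|$. By (3.4), $\limsup_NNr_{N,k}<\gamma$. Hence the selected index $k_N$ tends to infinity. Now (3.4) gives $\limsup\|v_{N,k_N}\|\le\|\bar v\|$, and we conclude as in (1). □

Pierra's product space construction [18] extends the rate to multiple sets.

**Corollary 3.3** *For $1\le k\le m$, let $E_k$ be UMD, let $L_k:X_1\to E_k$ be bounded and linear, let $Q_k\subset E_k$ be weakly compact and convex, and let $\alpha_k>0$. Suppose that $x^*\in C$ and $L_kx^*\in Q_k$ for all $k$. Put $\beta=\max_k\beta_p(E_k)$. Then $N$ steps of Algorithm 3.1 produce $x_N\in C$ with*

$$\sum_k\alpha_k\operatorname{dist}(L_kx_N,Q_k)^p\le\frac{\beta^p}{N^p}\sum_k\alpha_k\|L_kx^*\|^p,$$

*and the sets $Q_k$ are treated separately at every step.*

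*Proof* Give $E=\prod_kE_k$ the norm $(\sum_k\alpha_k\|z_k\|^p)^{1/p}$. Take $A=(L_k)_k$, $B=I$, $Q=\prod_kQ_k$ and $\tau=0$. The weighted sum of kernels on the spaces $E_k$ is a kernel on $E$ with constant $\beta$. At even steps, apply Lemma 2.3 to each $Q_k$ and take the weighted sum of the affine functions. The claim follows from (3.3). □

The problem of [22], restricted to balls, has this form with $C=\operatorname{Fix}(T_1)\times\operatorname{Fix}(T_2)$. For $p=2$, the left side is twice its proximity function.

We now determine the optimal rate. The cube $[0,1]^S$ carries the product measure. For countable $S$, the space below is isometric to $L_p([0,1];X)$.

**Theorem 3.4** *Every Banach space $E$ satisfies $e_N(E)\le\beta_{p,N}(E)/N$. If $E=L_p([0,1]^S;X)$, where $X\ne\{0\}$ is separable and $S$ is infinite, then for all $N,k\ge1$,*

$$\frac{\beta_{p,k}(X)}{N+2k}\le e_N(E)\le\frac{\beta_{p,N}(X)}{N}. \tag{3.5}$$

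*Consequently, for these spaces,*

$$\frac{\beta_{p,N}(X)}{3N}\le e_N(E)\le\frac{\beta_{p,N}(X)}N,\qquad \lim_{N\to\infty}Ne_N(E)=\beta_p(X)\in[1,\infty].$$

The proof needs two lemmas. The first slows a martingale down until its pairing with one functional oscillates evenly.

**Lemma 3.5** *Let $0<\delta<\beta_{p,k}(X)/(N+2k)$. There are an $X$-valued martingale $(f_j,\mathcal F_j)_{j=0}^N$ and an $\mathcal F_N$-measurable $X^*$-valued function $\varphi$ with $\|f_N\|_p\le1$, $\|\varphi\|_{p'}\le1$ and*

$$\mathbb E\langle\varphi,f_j\rangle=\begin{cases}0,&j\text{ even},\\ \delta,&j\text{ odd}.\end{cases}$$

*Proof* By Definition 1.4 and duality, there are a martingale $g_0,\dots,g_k$ and a simple function $\psi$ with $\|g_k\|_p=\|\psi\|_{p'}=1$ such that

$$c_i=\mathbb E\langle\psi,g_i-g_{i-1}\rangle\quad\text{satisfy}\quad\sum_{i=1}^k|c_i|\ge(N+2k)\delta.$$

Let $t$ be independent of these and uniform on $[-1,1]$. For a step function $\nu:[-1,1]\to\{0,\dots,k\}$, put

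$$J(\nu)=\mathbb E\langle\operatorname{sgn}(t)\psi,\ g_{\nu(t)}\rangle.$$

If $\nu$ is an even function, then $J(\nu)=0$.

Start from $\nu_0=0$. For $i=1,\dots,k$, raise $\nu$ from the constant $i-1$ to the constant $i$ as follows. Choose $\lfloor|c_i|/(2\delta)\rfloor$ disjoint intervals in $(0,1]$, each of length $2\delta/|c_i|$ (none if $c_i=0$). For each such interval $I$, raise $\nu$ first on $\operatorname{sgn}(c_i)I$ and then on $-\operatorname{sgn}(c_i)I$. Record $\nu$ after each of these two changes; the corresponding values of $J$ are $\delta$ and $0$. Finally, raise $\nu$ on the remaining set without recording it.

The recorded functions $\nu_1\le\nu_2\le\cdots$ number at least $\sum_i|c_i|/\delta-2k\ge N$. Put $f_j=g_{\nu_j(t)}$ for $0\le j\le N$. At time 0, reveal the cell containing $t$ in a finite partition on which $\operatorname{sgn}$ and all the $\nu_j$ are constant. On each cell, $(f_j)$ is a deterministic time change of $(g_i)$. Hence it is a martingale, and $\|f_N\|_p\le1$. Take $\varphi=\mathbb E[\operatorname{sgn}(t)\psi\mid\mathcal F_N]$. □

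For the second lemma, consider words over $S$. A *strategy* of agent 2 assigns a next letter to every word of even length less than $N$. A strategy of agent 1 does the same for words of odd length. Exactly one word $b\in S^N$ is consistent with both strategies. We call it the *play*.

**Lemma 3.6** *Let $S$ be infinite. Suppose that the agents know only their own strategies and alternately send $N$ messages from $S$, with agent 1 first. Suppose that the last sender then names a finite subset of $S^N$. For some pair of strategies, this subset does not contain the play.*

*Proof* For $N=1$, the subset does not depend on the letter chosen by agent 2, so the claim is clear.

Let $N>1$. A strategy of agent 1 is a family $(\sigma_a)_{a\in S}$, where $\sigma_a$ governs the words beginning with $a$. All the $\sigma_a$ range over the same set $\Sigma$.

There is an $a\in S$ such that every element of $\Sigma$ occurs as $\sigma_a$ in some family whose first message is $a$. Otherwise, choose for each $a$ an element $\sigma_a$ that does not occur in this way. The resulting family has some first message, which is a contradiction.

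Fix this $a$, and fix one such family for each element of $\Sigma$. Let agent 2 choose $a$ as the first letter, and fix its strategy on words beginning with other letters. The first message is now constant. What remains is the same problem with $N-1$ messages and the roles exchanged. The claim follows by induction. □

*Proof of Theorem 3.4* **Lower bound.** Take $\delta,f,\varphi$ from Lemma 3.5. Realize the filtration by independent uniform variables $t_0,\dots,t_N$, where $t_0$ selects an atom of $\mathcal F_0$ and $t_j$ selects an atom of $\mathcal F_j$ inside the current atom. Then $f_N$ and $\varphi$ are functions of $(t_0,\dots,t_N)$.

There are $|S|$ words of length at most $N$, so we may label the coordinates of $[0,1]^S$ by these words. For $a\in S^N$, define

$$z_a=f_N(t_\emptyset,t_{a_1},t_{a_1a_2},\dots,t_a),\qquad \varphi_a=\varphi(t_\emptyset,t_{a_1},t_{a_1a_2},\dots,t_a).$$

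These lie in the unit balls of $E$ and $E^*$, respectively. Suppose that the longest common prefix of $a$ and $b$ has length $j$. Integrating out the variables of $z_a$ that do not occur in $\varphi_b$ gives

$$\langle\varphi_b,z_a\rangle=\mathbb E\langle\varphi,f_j\rangle=\begin{cases}0,&j\text{ even},\\ \delta,&j\text{ odd}.\end{cases} \tag{3.6}$$

Given a strategy of agent $i$, let $K_i$ be the closed convex hull of the points $z_a$ with $a$ consistent with that strategy. All the $z_a$ take values in one finite-dimensional subspace of $X$. Thus $K_i$ is a bounded subset of a reflexive subspace of $E$, and it is weakly compact. If $b$ is the play, then $z_b\in K_1\cap K_2$.

A word $a\ne b$ consistent with agent 1 first differs from $b$ at an odd position. Hence $\langle\varphi_b,z_a\rangle=0$. For agent 2, the corresponding value is $\delta$. By (3.6) with $j=N$, the point $z_b$ has the same value as the other generators belonging to the last receiver. So $\varphi_b$ is constant on the last receiver's set.

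Now fix a method and $\eta>0$. The density of $E$ is at most $|S|$, so the messages may be regarded as elements of $S$. The last sender can name finitely many of its generators whose convex hull comes within $\eta$ of its output. By Lemma 3.6, for some pair of strategies none of the corresponding words is $b$. For that pair,

$$\|z_1-z_2\|\ge|\langle\varphi_b,z_1-z_2\rangle|\ge\delta-\eta.$$

This proves the left inequality in (3.5).

**Upper bound.** Let $E$ be arbitrary. We discretize Algorithm 3.1 for the sets $K_1,K_2$, with $A=B=I$, $\tau=0$ and $\beta=\beta_{p,N}(E)$.

Fix $\eta>0$ and a dense set $D\subset E$ of least cardinality. For each $j$ and all $q,w\in D$, fix a continuous affine minorant $\ell_{j,q,w}$ of $G_j(\cdot,w)$ that is exact at $q$. Since $G_j$ is locally Lipschitz, $\sup_{q\in D}\ell_{j,q,w}=G_j(\cdot,w)$.

At step $j$, let $K$ be the sender's set and take $u_j$ from Lemma 2.3. Choose $w_j\in D$ within $\eta$ of $\lambda_ju_j-w_{j-1}$, and so close to it that

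$$G_j(\cdot,w_j)>\ell_{j-1}-\eta\quad\text{on }K.$$

By weak compactness, finitely many of the sets $\{\ell_{j,q,w_j}>\ell_{j-1}-\eta\}$ cover $K$. The corresponding functions $\ell_{j,q,w_j}-\ell_{j-1}+\eta$ map $K$ to a compact convex set that misses the nonpositive orthant. Strict separation gives a convex combination $\ell_j$ of these minorants with $\ell_j>\ell_{j-1}-\eta$ on $K$. Its coefficients can be taken rational, and it satisfies (2.2).

Each message is now a finite list of rationals and elements of $D$, so it is admissible. For a common point $z$ with $\|z\|\le1$, we have $\ell_N(z)\ge-N\eta$. By (K3),

$$\|z-w_N\|^p\le\beta^p+N\eta.$$

Moreover, $w_N$ is within $N\eta$ of $\sum_j(-1)^{N-j}\lambda_ju_j$. The last sender also transmits a point of $D$ within $\eta$ of $\hat u$, and the receiver outputs a nearest point of its own set to that point. The comparison point $y'$ from Theorem 3.2 shows that the residual is at most

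$$N^{-1}(\beta^p+N\eta)^{1/p}+3\eta.$$

Letting $\eta\to0$ gives $e_N(E)\le\beta_{p,N}(E)/N$. Fubini's theorem then gives the right inequality in (3.5).

For the last assertions, first take $k=N$ in (3.5). Next let $N\to\infty$ with $k$ fixed, and then let $k\to\infty$. □

**Corollary 3.7** *Let $X\ne\{0\}$ be separable.*

1. *We have $e_N(L_p([0,1];X))=O(1/N)$ if and only if $X$ is UMD.*
2. *We have $e_N(L_p[0,1])\le(p^*-1)/N$ and $Ne_N(L_p[0,1])\to p^*-1$.*
3. *There is a separable, uniformly convex and uniformly smooth space $E$ with $Ne_N(E)\to\infty$.*

*Proof* The first two claims follow from Theorem 3.4 and Lemma 1.6. By examples of Pisier and Bourgain, there are separable superreflexive spaces $X$ that are not UMD [3, 19]. Such a space has an equivalent norm that is both uniformly convex and uniformly smooth [19]. The space $E=L_2([0,1];X)$ inherits both properties. □

The lower bound persists for randomized methods in finitely many coordinates.

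**Theorem 3.8** *Let $0<\delta_0<\beta_{p,k}(X)/(N+2k)$. There is $c>0$ such that the following holds for all large $d$. Every randomized $N$-step method in $\ell_p^d(X)$ with messages of at most $e^{cd}$ bits has expected residual at least $\delta_0$ on some pair of intersecting polytopes in the unit ball.*

*Proof* Choose $\delta>\delta_0$ admissible in Lemma 3.5, and a small $\eta>0$. Construct $z_a,\varphi_a$ as above, using words over $\{1,\dots,n\}$ with $n=\lceil e^{2cd}\rceil$.

Sample $d$ independent points of the underlying probability space. Consider the pointwise functions $\langle\varphi_b,z_a\rangle$, $\|z_a\|^p$ and $\|\varphi_b\|^{p'}$. They are uniformly bounded, and there are at most $3n^{2N}$ of them. If $c$ is small and $d$ is large, Hoeffding's inequality gives a sample on which all their means are correct to within $\eta$. Restrict $z_a,\varphi_a$ to this sample, with normalized counting measure, and divide them by $1+\eta$. This gives polytopes in the unit ball of an isometric copy of $\ell_p^d(X)$.

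Let the last sender write its output as a convex combination of its generators, and let $\omega$ be the weight of the play. By (3.6), the residual is at least

$$\frac{(1-\omega)\delta-2\eta}{(1+\eta)^2}. \tag{3.7}$$

We bound $\mathbb E\omega$ by the pointer chasing argument of [17]. Fix the random choices of the method. Let $\pi_1,\dots,\pi_N$ be independent uniform self-maps of $\{1,\dots,n\}$, with $\pi_j$ held by the receiver of message $M_j$. They define strategies whose play is $b_j=\pi_j(b_{j-1})$, where $b_0=1$.

Put $\mathcal T_j=(M_1,b_1,\dots,b_{j-1},M_j)$. Each entry is determined by the earlier entries and one agent's input. Hence the two inputs are independent given $\mathcal T_j$.

Let $\epsilon_j$ be the mean total variation distance between the law of $b_j$ given $\mathcal T_j$ and the uniform law. Then $\epsilon_1=0$. Let $\Delta(a)$ be the distance from uniform of the law of $\pi_{j+1}(a)$ given $\mathcal T_j$. The pair $(b_j,M_{j+1})$ is computed by the agent who does not hold $\pi_{j+1}$. Therefore

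$$\epsilon_{j+1}=\mathbb E\Delta(b_j)\le\epsilon_j+\frac1n\sum_a\mathbb E\Delta(a)\le\epsilon_j+\sqrt{\frac{\operatorname{Ent}(\mathcal T_j)}{2n}},$$

where $\operatorname{Ent}$ is Shannon entropy. The last step uses Pinsker's inequality and the independence of the values of $\pi_{j+1}$.

Since $\operatorname{Ent}(\mathcal T_j)\le N(e^{cd}+1+\ln n)$, we get $\epsilon_N\to0$ as $d\to\infty$, uniformly over methods. Given $\mathcal T_N$, the last sender's weights are independent of $b_N$. Thus $\mathbb E\omega\le1/n+\epsilon_N$, and the claim follows by averaging (3.7). □

## 4 The algorithm in $L_p$

For $E=L_p(\mu)$, every step can be written out. Let $\beta=p^*-1$, and take $\Phi,\Psi$ from Lemma 1.6. For $p\ge2$, define

$$U(s,r)=\begin{cases}\Phi(s,r),&|r|>\beta|s|,\\ \Psi(s,r),&|r|\le\beta|s|.\end{cases}$$

For $p<2$, interchange $\Phi$ and $\Psi$. This function is also due to Burkholder. The values and gradients of the two pieces agree on $|r|=\beta|s|$, and $U$ is of class $C^1$. Clearly $U\ge\Psi$.

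Where $U=\Psi$, its second derivative in the direction $(1,1)$ is $p(p-1)(|r|^{p-2}-\beta^p|s|^{p-2})\le0$ off the axes. With Lemma 1.6, this shows that $U$ is concave on lines of slope 1.

Where $U=\Phi$, direct differentiation gives

$$U_{rr}=\alpha p(|s|+|r|)^{p-3}\cdot\begin{cases}(p-1)\big(|r|-(p-3)|s|\big),&p\ge2,\\ |s|+(p-1)|r|,&p<2.\end{cases}$$

This is nonnegative there, so $U$ is convex in $r$. Consequently,

$$G(z,w)=\int g(z,w)\,d\mu,\qquad g(s,t)=-U(s,s-t),$$

is a reflection kernel with constant $p^*-1$ for every step. Moreover, $g(s,2s-t)=g(s,t)$.

**Proposition 4.1** *Put $\Theta_j(s,t)=\int_0^s\partial_1g(r,\lambda_jr-t)\,dr$ and $w_0=\xi_0=0$. Then the iteration*

$$\begin{cases}u_j\in\operatorname*{argmin}\limits_{u\in C_j}\Big\{\displaystyle\int\Theta_j(A_ju,w_{j-1})\,d\mu-\langle\xi_{j-1},A_ju\rangle+\lambda_j\tau\|u\|^2\Big\},\\[2mm] w_j=\lambda_jA_ju_j-w_{j-1},\qquad \xi_j=\partial_1g(A_ju_j,w_j)\end{cases} \tag{4.1}$$

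*is an instance of Algorithm 3.1, and each of its minimization problems is convex.*

*Proof* For $j=1$, the integrand is $\Theta_1(s,0)=g(s,s)$, a positive multiple of $|s|^p$.

For $j\ge2$, fix $t$ and let $(a(s),b(s))$ be the gradient of $g$ at $(s,2s-t)$. Since $g$ is convex–concave, the map $(\partial_1g,-\partial_2g)$ is monotone. Thus $a-2b$ is nondecreasing. Reflection invariance gives $a+2b=\partial_1g(s,t)$, which is also nondecreasing in $s$. Hence $a$ is nondecreasing, and $\Theta_j(\cdot,t)$ is convex.

By homogeneity, $|\partial_1g(s,t)|$ is at most a constant times $(|s|+|t|)^{p-1}$. So $\xi_j\in L_{p'}$, and the integral in (4.1) is continuous and Gateaux differentiable. A minimizer exists by weak compactness. It satisfies

$$\langle\xi_j-\xi_{j-1},A_j(x-u_j)\rangle\ge\lambda_j\tau\big(\|u_j\|^2-\|x\|^2\big),\qquad x\in C_j.$$

Let $\ell_j$ be the tangent to $G(\cdot,w_j)$ at $A_ju_j$. It has slope $\xi_j$ and satisfies (2.2). By (K2), $\ell_j(A_ju_j)\ge\ell_{j-1}(A_ju_j)$. Adding the last two inequalities gives (2.3). □

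For $A=B=I$ and $\tau=0$, each step minimizes a separable convex function over one set, as a Bregman projection does. If also $p=2$, the steps after the first are exactly (1.3). Table 1 compares the proved bounds for two sets; no computer experiments are involved.

**Table 1** Residual after $N$ steps when a common point has norm at most one

| $p$ | Accelerated gradient bound (1.4) | Iteration (4.1) |
|---|---|---|
| $2$ | $O(N^{-1})$ | $1/N$ |
| $3$ or $3/2$ | $O(N^{-5/6})$ | $2/N$ |
| $4$ or $4/3$ | $O(N^{-3/4})$ | $3/N$ |
| $10$ or $10/9$ | $O(N^{-3/5})$ | $9/N$ |

*Remark 4.2* Let $E=\mathbb R^d$ with $d\ge8$, and take $p=\ln d$ and $\tau=0$. Since $\|\cdot\|_\infty\le\|\cdot\|_p\le e\|\cdot\|_\infty$, iteration (4.1) gives

$$\|Ax_N-By_N\|_\infty\le\frac{e\ln d}{N}\,\|Ax^*\|_\infty.$$

Taking $p'=\ln d$ gives the same bound in the $\ell_1$ norm.

## 5 Conclusions

For weakly compact convex sets, a consistent split equality problem can be solved at the rate $O(1/N)$ whenever the coupling space is UMD. If the variables lie in uniformly convex spaces, this rate can be combined with strong convergence to the minimum-norm solution. In $L_p([0,1];X)$ with $X$ separable, the UMD property is also necessary for this rate, and $\beta_p(X)$ is the exact asymptotic constant. Uniform convexity and uniform smoothness alone do not suffice.

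Our bounds count exchanges between the two sides. They do not bound the number of applications of $A$ and $B$ within a step. The lower bounds are proved for Bochner spaces and their finite versions, and we make no claim of necessity for other coupling spaces.
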